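# A SHORT PROOF OF THE MARKOVIAN SELF-CONSISTENT EQUATIONS FOR PROCESS EMPOWERMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Process empowerment is computed by the Alternating Blahut-Arimoto algorithm (ABA), which works with policies over entire histories. Anonymous (2026) showed that, under Markovian dynamics, ABA can be run over Markov policies and still reach the exact value. We give a simpler proof of this theorem. By Bayes' rule, the weight ABA gives to an action is a prior probability times a factor determined by the law of the future. Under a Markov policy the past enters only through the prior, and normalisation removes it. This replaces both the construction of an equivalent Markov policy and the factorisation of the posterior in the original proof. The same formula gives elementary proofs of the two properties of ABA that the original proof cites, including global convergence, so the argument is self-contained.

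## 1 INTRODUCTION

An agent that learns without an external task needs some other way to rank its situations. Empowerment ranks them by how much the agent can influence its future state (Klyubin et al., 2005). Its closed-loop form, process empowerment, lets the agent react to what it observes on the way, and is computed by ABA (Tiomkin et al., 2025).

However, an iteration of ABA ranges over exponentially many histories. The main theorem of Anonymous (2026, Theorem 2) removes this obstacle for Markovian dynamics. Its proof, the only one we know of, has three stages. It reduces the objective to the law of the last state-action pair. It then builds, by induction, a Markov policy that reproduces this law. Finally, it factorises the posterior over trajectories to remove the history from the update. It also cites two facts about general ABA: optima are fixed points, and the iteration converges.

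In this work we put the update in closed form before assuming anything about the policy. From the same two facts, the whole theorem then follows in a few lines, with none of the three stages. We then use the closed form to prove the two facts as well, so that no difficulty is left inside a citation.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Background

Fix finite sets $\mathcal S$ and $\mathcal A$ of states and actions, Markovian dynamics $P(s'\mid s,a)$, an initial state $s_0$ and a horizon $T+1$. Logarithms are natural and $D$ is the Kullback-Leibler divergence. We use only its textbook properties: non-negativity, data processing and Pinsker's inequality.

The history at time $t$ is $H_t=(s_0,A_0,S_1,\dots,A_{t-1},S_t)$. The channel input is $X=(H_T,A_T)$ and the output is $Y=S_{T+1}$. A set of probing policies $\pi=\{\pi_t(a\mid h)\}_{t=0}^T$, called a *policy* for short, induces the law

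$$p_\pi(x,y)=\prod_{t=0}^T\pi_t(a_t\mid h_t)\,P(s_{t+1}\mid s_t,a_t).$$

We write $\mathbb E_\pi$ for its expectation and $q_\pi$ for the law of $Y$. Policies with the same law are identified, since they differ only at histories that never occur. A policy is *Markov* if each $\pi_t(\cdot\mid h)$ depends only on the last state of $h$.

Let $J(\pi)=I[X;Y]$ under $p_\pi$. This is a continuous function on the compact set of policies, and process empowerment is $\mathcal E^{\rm PR}(s_0)=\max_\pi J(\pi)$.

ABA uses the posterior

$$Q(x\mid y)=\frac{P(y\mid s_T,a_T)\,p_\pi(x)}{\sum_{x'}P(y\mid s'_T,a'_T)\,p_\pi(x')}.\tag{1}$$

Fix a time $t$ and let $Z=(S_{t+1}^T,A_{t+1}^T)$ be the rest of the input, which is empty if $t=T$. We abbreviate the event $\{H_t=h,A_t=a\}$ to $(h,a)$ and the event $\{S_t=s,A_t=a\}$ to $(s,a)$. For an event $B$ of either kind with $p_\pi(B)>0$, define

$$\mathcal E^{\rm FPR}(B)=\mathbb E_\pi\!\left[\log\frac{Q(Z\mid B,Y)}{p_\pi(Z\mid B)}\,\middle|\,B\right],\qquad \mathcal E^{\rm PPR}(B)=\mathbb E_\pi\big[\log Q(B\mid Y)\,\big|\,B\big].$$

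For $B=(h,a)$ these are the original future and past terms of Tiomkin et al. (2025). For $B=(s,a)$ they are the Markov terms of Anonymous (2026). The *weight* of $B$ is

$$w(B)=\exp\big(\mathcal E^{\rm FPR}(B)+\mathcal E^{\rm PPR}(B)\big).$$

An event of probability zero has posterior zero and gets weight zero.

One iteration of ABA computes $Q$ from $\pi$ and replaces $\pi$ by

$$\pi^+_t(a\mid h)\propto w(h,a)\qquad\text{for all } t \text{ and all } h \text{ with } p_\pi(h)>0,\tag{2}$$

normalised over $a$. All timesteps are updated from the same $\pi$, as in the proof and Appendix A of Anonymous (2026). Since $w(h,a)>0$ exactly when $p_\pi(h,a)>0$, the laws $p_{\pi^+}$ and $p_\pi$ have the same support.

Anonymous (2026) takes the following two facts from Tiomkin et al. (2025). We prove them in Sections 3.2 and 3.3.

**Fact A.** *If $J(\pi)=\mathcal E^{\rm PR}(s_0)$, then $\pi^+=\pi$.*

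**Fact B.** *From a strictly positive initial policy, the iterates $\pi^n$ of ABA satisfy $J(\pi^n)\to\mathcal E^{\rm PR}(s_0)$.*

Positivity is also assumed by Anonymous (2026, Section 3.3). It cannot be dropped, because ABA preserves supports.

### 2.2 Related Work

The closest work is Anonymous (2026). Its Appendix A already contains formula (4) below for Markov policies, derived after the theorem as a means of implementing it. We derive the formula first, for all policies, and make it the proof. For $T=0$ it is the classical update of Blahut (1972) and Arimoto (1972). The construction of an equivalent Markov policy, which we avoid, goes back to Derman & Strauch (1966).

Our proofs of Facts A and B adapt known ideas. Proposition 3 combines the performance difference argument of Kakade & Langford (2002) with the natural policy gradient improvement bound of Agarwal et al. (2021). Tracking a divergence along the iterates is Arimoto's method. For a fixed reward, Li & Wei (2026) track the divergence from a limit point, and Khodadadian et al. (2021) use the geometric decay of suboptimal actions. Here the reward changes with the policy and has no a priori bound, so we prove what we need directly.

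Related algorithms update the policies backwards in time, for directed information (Naiss & Permuter, 2013) and for concave utilities (Marin Moreno et al., 2023). Their iterates differ from those of (2).

## 3 A SHORT PROOF FOR MARKOVIAN ABA

This section proceeds in three steps. First, we put the weights in closed form and deduce the theorem from Facts A and B. Then a telescoping identity gives Fact A. Finally, the same identity gives Fact B. The last two steps do not use the theorem.

### 3.1 Self-consistent equations for the Markov case

For any policy $\pi$, define a terminal reward and its conditional mean:

$$r_\pi=D\big(P(\cdot\mid S_T,A_T)\,\|\,q_\pi\big)\ge0,\qquad G(B)=\mathbb E_\pi[r_\pi\mid B].$$

**Proposition 1** (Closed form of the weights)**.** *For every policy $\pi$, and $B=(h,a)$ or $B=(s,a)$ of positive probability,*

$$\mathcal E^{\rm FPR}(B)=I[Z;Y\mid B],\qquad \mathcal E^{\rm PPR}(B)=\log p_\pi(B)+D\big(p_\pi(Y\mid B)\,\|\,q_\pi\big),\tag{3}$$

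$$w(B)=p_\pi(B)\,e^{G(B)}.\tag{4}$$

*Proof.* By Bayes' rule,

$$\frac{Q(z\mid B,y)}{p_\pi(z\mid B)}=\frac{p_\pi(y\mid z,B)}{p_\pi(y\mid B)},\qquad Q(B\mid y)=p_\pi(B)\,\frac{p_\pi(y\mid B)}{q_\pi(y)}.$$

Taking expected logarithms given $B$ yields (3). Together $z$ and $B$ determine $(s_T,a_T)$, so the product of the two expressions is $p_\pi(B)P(y\mid s_T,a_T)/q_\pi(y)$. Its expected logarithm is $\log p_\pi(B)+G(B)$, which is (4). □

**Theorem 2** (Markovian ABA; Anonymous, 2026)**.** *Under Markovian dynamics the following hold.*

*(i) If $\pi$ is Markov, $h$ ends in $s$ and $p_\pi(h,a)>0$, then*

$$\mathcal E^{\rm FPR}(h,a)=\mathcal E^{\rm FPR}(s,a),\qquad \mathcal E^{\rm PPR}(h,a)=\mathcal E^{\rm PPR}(s,a)+\log p_\pi(h\mid S_t=s).$$

*In particular, the residual does not depend on $a$.*

*(ii) From a Markov initial policy, every iterate of ABA is Markov. If the initial policy is strictly positive, the values of the iterates converge to $\mathcal E^{\rm PR}(s_0)$.*

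*(iii) Some Markov policy attains $\mathcal E^{\rm PR}(s_0)$. Every optimal Markov policy satisfies*

$$\pi_t(a\mid s)\propto\exp\big(\mathcal E^{\rm FPR}(s,a)+\mathcal E^{\rm PPR}(s,a)\big)$$

*for every $t$ and every $s$ with $p_\pi(S_t=s)>0$. Here $Q$ is given by (1), with $p_\pi(x)=\prod_{t<T}P(s_{t+1}\mid s_t,a_t)\prod_{t\le T}\pi_t(a_t\mid s_t)$.*

*Proof.* (i) Under a Markov policy, $(Z,Y)$ has the same law given $(h,a)$ as given $(s,a)$. So the only term of (3) that distinguishes the two events is $\log p_\pi(B)$. Cancelling $\pi_t(a\mid s)$ gives $p_\pi(h,a)/p_\pi(s,a)=p_\pi(h\mid S_t=s)$.

(ii) By (i), $w(h,a)=p_\pi(h\mid S_t=s)\,w(s,a)$, both sides being zero if $\pi_t(a\mid s)=0$. Normalisation removes the first factor, so

$$\pi_t^+(a\mid h)\propto w(s,a),\tag{5}$$

and $\pi^+$ is Markov. Convergence is Fact B.

(iii) Run ABA from the uniform policy. By (ii), compactness and continuity, the iterates have a limit point that is Markov and attains $\mathcal E^{\rm PR}(s_0)$. An optimal Markov policy is therefore optimal among all policies, and $\pi^+=\pi$ by Fact A. Now (5) is the stated equation. The formula for $p_\pi(x)$ is its definition. □

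By (4), the update (5) is $\pi_t^+(a\mid s)\propto\pi_t(a\mid s)e^{G(s,a)}$. A forward pass gives $q_\pi$ and a backward pass gives $G$. This recovers the cost $\mathcal O((T+1)|\mathcal S|^2|\mathcal A|)$ per iteration, where $\mathcal S$ may be restricted to the states reachable within the horizon.

### 3.2 ABA with optimal start

We measure the size of an update along a trajectory by

$$\delta_\pi=\sum_{t=0}^T D\big(\pi_t(\cdot\mid H_t)\,\|\,\pi_t^+(\cdot\mid H_t)\big)\ge0.$$

Let $V(h)=\mathbb E_\pi[r_\pi\mid H_t=h]$. Then $V(H_0)=J(\pi)$ and $G(H_T,A_T)=r_\pi$. For $h$ ending in $s$,

$$V(h)=\sum_a\pi_t(a\mid h)\,G(h,a),\qquad G(h,a)=\sum_{s'}P(s'\mid s,a)\,V(h,a,s')\quad(t<T),\tag{6}$$

where terms of probability zero are omitted. Splitting $\log(P/q_\pi)$ as $\log(P/q_\rho)+\log(q_\rho/q_\pi)$ also gives, for any policy $\rho$,

$$\mathbb E_\rho[r_\pi]=J(\rho)+D(q_\rho\|q_\pi)\in[0,\infty].\tag{7}$$

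**Proposition 3** (Improvement identity)**.** *If the support of $p_\rho$ is contained in that of $p_\pi$, then*

$$J(\rho)-J(\pi)+D(q_\rho\|q_\pi)=\mathbb E_\rho\!\left[\log\frac{p_{\pi^+}}{p_\pi}\right]+\mathbb E_\rho[\delta_\pi].\tag{8}$$

*In particular,*

$$J(\pi^+)-J(\pi)\ge\mathbb E_{\pi^+}[\delta_\pi].\tag{9}$$

*Proof.* By (2) and (4), the quantity $G(h,a)-\log\frac{\pi_t^+(a\mid h)}{\pi_t(a\mid h)}$ is the same for all $a$ with $\pi_t(a\mid h)>0$. It therefore equals its mean under $\pi_t(\cdot\mid h)$, which gives

$$G(h,a)-V(h)=\log\frac{\pi_t^+(a\mid h)}{\pi_t(a\mid h)}+D\big(\pi_t(\cdot\mid h)\,\|\,\pi_t^+(\cdot\mid h)\big).$$

Sum this along the trajectory and apply $\mathbb E_\rho$. The right side becomes that of (8). By (6), $\mathbb E_\rho G(H_t,A_t)=\mathbb E_\rho V(H_{t+1})$ for $t<T$, so the left side telescopes to $\mathbb E_\rho[r_\pi]-J(\pi)$. With (7), this proves (8).

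For (9), take $\rho=\pi^+$ and use data processing, $D(p_{\pi^+}\|p_\pi)\ge D(q_{\pi^+}\|q_\pi)$. □

*Proof of Fact A.* If $\pi$ is optimal, (9) forces $\mathbb E_{\pi^+}[\delta_\pi]=0$. The two laws have the same support, so $\pi^+=\pi$ at every history that occurs. □

### 3.3 ABA with positive start

*Proof of Fact B.* We first show that the laws of the iterates converge, and then that the limit is optimal. A subscript $n$ marks quantities belonging to $\pi^n$. We consider only histories that the dynamics allow. Each of these has positive probability under every $\pi^n$.

*The laws converge.* Let $\sigma$ be a limit point of $(\pi^n)$ and put $K_n=D(p_\sigma\|p_n)$. Then $K_n\to0$ along a subsequence, and $J_n$ increases to $J(\sigma)$ by (9). For $\rho=\sigma$ and $\pi=\pi^n$ the left side of (8) is thus non-negative, so

$$K_{n+1}\le K_n+\mathbb E_\sigma[\delta_n].\tag{10}$$

Suppose $K_n\le1$. This bounds the sum $\sum p_\sigma\log(1/p_n)$, whose terms are non-negative. Hence $p_n\ge c$ on the support of $p_\sigma$, for some $c>0$ depending only on $p_\sigma$. Moreover,

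$$p_n(h,a)\le w_n(h,a)\le|\mathcal S|.$$

The lower bound follows from (4). The upper bound holds because $\mathcal E^{\rm FPR}\le\log|\mathcal S|$ by (3) and $\mathcal E^{\rm PPR}\le0$ by definition. So $\pi_t^{n+1}(a\mid h)\ge c/(|\mathcal S||\mathcal A|)$ whenever $p_\sigma(h,a)>0$. Multiplying over $t$ gives $p_\sigma\le Mp_{n+1}$, where $M=(|\mathcal S||\mathcal A|/c)^{T+1}$. By (9),

$$\mathbb E_\sigma[\delta_n]\le M\,\mathbb E_{\pi^{n+1}}[\delta_n]\le M(J_{n+1}-J_n).$$

Now put $\Phi_n=K_n+M(J(\sigma)-J_n)\ge K_n\ge0$. By (10) and the last bound, $\Phi_n\le1$ implies $\Phi_{n+1}\le\Phi_n$. A subsequence of $\Phi_n$ tends to zero, so the whole sequence does. By Pinsker's inequality $p_n\to p_\sigma$. Consequently $r_n\to r_\sigma$ pointwise in $[0,\infty]$.

*The limit is optimal.* We show by backward induction on $t$ that $G_n$ and $V_n$ have limits in $[0,\infty]$, with

$$V_\infty(h)=\max_aG_\infty(h,a).\tag{11}$$

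At time $T$, $G_n=r_n$ converges. Suppose $G_n$ converges at time $t$, and let $G_\infty(h,a)<G_\infty(h,b)$. By (4), each iteration multiplies $\pi_t^n(a\mid h)/\pi_t^n(b\mid h)$ by $e^{G_n(h,a)-G_n(h,b)}$, whose limit is less than one. So $\pi_t^n(a\mid h)\to0$, while $G_n(h,a)$ stays bounded. Only maximising actions therefore contribute to the limit of the first equation in (6), which gives (11). The second equation in (6) then shows that $G_n$ converges at time $t-1$, completing the induction.

Let $\rho$ be any policy. By (11), $\mathbb E_\rho V_\infty(H_t)\ge\mathbb E_\rho G_\infty(H_t,A_t)$. The right side equals $\mathbb E_\rho V_\infty(H_{t+1})$ for $t<T$, and $\mathbb E_\rho[r_\sigma]$ for $t=T$. Chaining these inequalities and using (7),

$$\lim_nJ_n=V_\infty(H_0)\ge\mathbb E_\rho[r_\sigma]\ge J(\rho).$$

Hence $\lim_nJ_n=\mathcal E^{\rm PR}(s_0)$. □

## 4 DISCUSSION

Section 3.1 is the part to compare with the proofs of Proposition 1 and Theorem 2 of Anonymous (2026), since it reaches their conclusions from the same two facts. The saving has two sources. The history-dependent and Markov terms are one expression evaluated on two events, so a single use of Bayes' rule compares them. The existence of a Markov optimum then needs no construction, because the algorithm approaches one.

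Sections 3.2 and 3.3 replace citations, and we make no claim about their length relative to the proofs of Tiomkin et al. (2025). They use no derivatives or Lagrange multipliers, so optima that give some actions probability zero need no separate treatment. They also show that the values never decrease and that the trajectory laws converge. They give no rate of convergence, and so do not explain why early stopping works so well in the experiments of Anonymous (2026).

## 5 CONCLUSION

We have given a simpler, self-contained proof that process empowerment can be computed exactly over Markov policies. It has three parts:

- Bayes' rule writes each ABA weight as $p_\pi(B)e^{G(B)}$, from which the Markov reduction follows at once.
- One telescoping identity shows that ABA never lowers the objective and fixes every optimum.
- The same identity and a backward induction give convergence from every strictly positive start.

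## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system. They have not been checked with a proof assistant.
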